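# A Short Proof of Coverage and Parametric Length for the Sampling Confidence Interval with Possibly Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Fan and Guo (2026) construct a sampling confidence interval for linear instrumental variable models with several treatments and possibly invalid instruments. Their main result is that this interval has nominal asymptotic coverage and length of order $n^{-1/2}$. This paper gives a short proof of both statements. For any fixed data set, we determine which sets of instruments the random draws select as their number grows: they are the sufficiently large sets that pass a Bonferroni $t$-test. The sampling interval thus becomes an ordinary union of pretested intervals. Coverage follows from a union bound, and the length bound from one linear identity for two-stage least squares. The argument also removes the need to let the number of draws diverge before the sample size.

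## 1 Introduction

An instrumental variable (IV) analysis relies on instruments that move the treatments and are otherwise unrelated to the outcome. When some candidates may fail the second requirement, it is common to select the valid ones from the data. Violations comparable in size to the sampling error cannot be detected reliably, so a confidence interval that takes the selection for granted can undercover.

Mei, Fan and Guo (2026), henceforth MFG, address this problem for multiple treatments. They repeat the selection under $M$ random perturbations and report the union of the resulting two-stage least squares (TSLS) intervals, called the *sampling confidence interval* (SCI). Their Theorems 2 and 3 establish its coverage and its parametric length. We reprove both theorems for the same procedure, without using any of their intermediate results.

### 1.1 Coverage and Length

MFG obtain coverage in two steps. They first expand the Gaussian density to show that some perturbed estimate lies very close to the true vector of violations. They then take $M$ so large that the selection threshold separates zero from the smallest nonzero violation. For the length, they carry the draws through a further chain of events and an auxiliary lemma.

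Our proof never compares a draw with the true parameter. Given the data, a draw includes or excludes each instrument independently. An instrument with a moderate $t$-statistic can be included, and an unwanted instrument can be excluded by chance alone, however small its violation. Hence every set whose $t$-statistics are moderate is eventually selected, and in the limit no other set is. This is Proposition 1, which needs no model assumption. After it, the draws play no further role. Coverage is a union bound over three events, and the length bound is a deterministic calculation on one event.

### 1.2 Additional Related Literature

The approach of finding one nearly perfect draw is that of Guo (2023) and Guo, Li, Han and Cai (2025), and is related to the repro samples of Xie and Wang (2022). From this line of work and from MFG we keep the elementary estimate that many independent draws are unlikely to miss a small box. Our use of the identification condition in the length proof also follows MFG.

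Unions of pretested intervals over candidate instrument sets are due to Kang, Lee, Cai and Small (2022), who treat a single treatment. Splitting the error probability between a preliminary step and a final step is familiar from Berger and Boos (1994). Our last step for coverage is the union bound used in these papers. The new ingredient is the reduction of the SCI to such a union, which we have not seen elsewhere.

**Structure.** Section 2 sets up the model and Section 3 recalls the procedure. Section 4 states the results, and Section 5 concludes. The supplement contains the first-stage formulas and complete proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum norm. The standard normal density is $\phi$, and its $a$-quantile is $z_a$. The projection onto the columns of $W$ is $P_W$. For a set $A$ of instruments, $Z_A$ contains the corresponding columns of $Z$, while $\Upsilon_A$ and $\pi_A$ contain the corresponding rows. "W.p.a.1" means with probability approaching one. The *absolute constants* $C$ and $K$ are positive and do not depend on $n$, $M$, or the quantities $\alpha,\alpha_0,\tau$ introduced below. The value of $C$ may change between occurrences.

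## 2 The Model

We observe $n\ge2$ i.i.d. rows of an outcome $Y$, $p_d$ treatments $D$, $p_z$ instruments $Z$ and $p_x$ covariates $X$, with all dimensions fixed. Put $W=(Z,X)$. The model is
$$
Y=D\beta^*+Z\pi^*+X\varphi^*+u,\qquad D=Z\Upsilon^*+X\Psi^*+\varepsilon, \tag{1}
$$
and the target is $\beta_1^*$. The relevant instruments, the valid instruments and the just-identifying subsets are
$$
\mathcal S^*=\{k:\Upsilon^*_k\ne0\},\qquad
\mathcal V^*=\{k\in\mathcal S^*:\pi_k^*=0\},
$$
$$
\mathscr H^*=\{H\subset\mathcal S^*:|H|=p_d,\ \Upsilon_H^*\text{ is invertible}\}.
$$
Let $s=|\mathcal S^*|$. The law of the data may be fixed, or it may change with $n$ so that violations can shrink to zero. In the second case the coefficients in (1) are understood to stay bounded, as they are in MFG's proofs.

## 3 The Sampling Confidence Interval

For a set $A$ of instruments, let $D^A=(D,Z_{A^c},X)$ and $\hat Q_A=D^{A\top}P_WD^A/n$. The TSLS estimator that treats $A$ as valid, its residual and its standard errors are
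$$
\hat\theta^A=\hat Q_A^{-1}\frac{D^{A\top}P_WY}{n},\qquad
\hat u^A=Y-D^A\hat\theta^A,\qquad
\widehat{\rm SE}(\hat\theta_j^A)=\hat\sigma_A\sqrt{(\hat Q_A^{-1})_{jj}/n}, \tag{2}
$$
where $\hat\sigma_A=\|\hat u^A\|/\sqrt n$. Let $\hat\beta^A$ and $\hat\varphi^A$ be the coefficients of $D$ and $X$ in $\hat\theta^A$. Fix $0<\alpha_0<\alpha<1$, put $z=z_{1-(\alpha-\alpha_0)/2}$, and let ${\rm CI}(A)$ be the closed interval with endpoints $\hat\beta_1^A\pm z\,\widehat{\rm SE}(\hat\beta_1^A)$.

### 3.1 First-Stage Selection

Let $\hat\Gamma$ and $\hat\Upsilon$ be the coefficients of $Z$ in the least squares regressions of $Y$ and $D$ on $W$. Hard thresholding gives estimates $\hat{\mathcal S}$ and $\hat{\mathscr H}$ of $\mathcal S^*$ and $\mathscr H^*$; see Section A for the formulas. If $\hat{\mathscr H}$ is empty or $(Y,D,W)$ lacks full column rank, we take all confidence sets to be empty, with length zero. Both cases will have vanishing probability.

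For $H\in\hat{\mathscr H}$, the estimated violations are $\hat\pi^H=\hat\Gamma-\hat\Upsilon\hat\beta^H$. The matrix $W^\top D^H$ is square and invertible, so the TSLS residual is orthogonal to $W$. Regressing $Y-D\hat\beta^H$ on $W$ then shows that $\hat\pi^H$ vanishes on $H$ and that its other entries are the coefficients of $Z_{H^c}$ in $\hat\theta^H$. Thus
$$
Y=D\hat\beta^H+Z\hat\pi^H+X\hat\varphi^H+\hat u^H,\qquad W^\top\hat u^H=0. \tag{3}
$$
For $k\notin H$, let $t_k^H=\hat\pi_k^H/\widehat{\rm SE}(\hat\pi_k^H)$, with the standard error from (2).

### 3.2 Sampling and Aggregation

Fix any $C_0>0$, and set
$$
\hat s=|\hat{\mathcal S}|,\qquad b=1.1\,z_{1-\alpha_0/(2\hat s)},\qquad \rho=C_0(\log n/M)^{1/(2\hat s)}.
$$

**Step 1: Sampling.** Generate $M$ independent $N(0,I_{\hat s})$ vectors, independently of the data, and retain those in $[-b,b]^{\hat s}$. For each $H\in\hat{\mathscr H}$, a retained draw $\xi$ *selects* the set
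$$
H\cup\{k\in\hat{\mathcal S}\setminus H:\ |t_k^H+\xi_k|\le\rho\}. \tag{4}
$$
This is MFG's selection rule after division by the standard errors.

**Step 2: Aggregation.** ${\rm SCI}$ is the union of ${\rm CI}(A)$ over all selected sets $A$ with $|A|>(\hat s+p_d-1)/2$. Its length is ${\rm Len}=\max{\rm SCI}-\min{\rm SCI}$.

## 4 Theoretical Justifications

We begin by removing the randomization. Call $A\subset\hat{\mathcal S}$ *$c$-accepted* if $|A|>(\hat s+p_d-1)/2$ and $A$ contains some $H\in\hat{\mathscr H}$ such that
$$
|t_k^H|\le c\quad\text{for all }k\in A\setminus H .
$$
Let $U(c)$ be the union of ${\rm CI}(A)$ over the $c$-accepted sets. It depends on the data alone.

**Proposition 1.** *If $\rho\le b/2$, then ${\rm SCI}\subset U(b+\rho)$ and*
$$
\Pr\{U(b)\not\subset{\rm SCI}\mid\text{data}\}\le 2^{\hat s}\exp\left\{-(C_0\phi(b))^{\hat s}\sqrt{M\log n}\right\}. \tag{5}
$$
*Consequently, for each fixed $n$, $\Pr\{{\rm SCI}=U(b)\}\to1$ as $M\to\infty$.*

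It remains to show that $U(b)$ covers $\beta_1^*$ and that $U(2b)$ is short. The next three assumptions are the hypotheses of MFG's Theorem 2.

**Assumption 1.** ${\rm rank}(\Upsilon^*_{\mathcal V^*})=p_d$ and $|\mathcal V^*|>(s+p_d-1)/2$.

**Assumption 2.** The rows $W_i$ and $v_i=(u_i,\varepsilon_i^\top)^\top$ have bounded fourth moments, and $\mathbb E(v_i\mid W_i)=0$. The matrices $\Sigma=\mathbb E(W_iW_i^\top)$ and $\Lambda=\mathbb E(v_iv_i^\top\mid W_i)$ are nonrandom, with eigenvalues in $[1/C,C]$.

**Assumption 3.** $\|\Upsilon_k^*\|_\infty\ge1/C$ for $k\in\mathcal S^*$, and $\lambda_{\min}(\Upsilon_H^{*\top}\Upsilon_H^*)\ge1/C$ for $H\in\mathscr H^*$.

Let $b^*$ be the value of $b$ at $\hat s=s$, and put $M_n=(2C_0/b^*)^{2s}\log n$. When $\hat s=s$, the condition $\rho\le b/2$ is equivalent to $M\ge M_n$.

**Theorem 1 (Coverage).** *Under Assumptions 1–3,*
$$
\liminf_{n\to\infty}\ \inf_{M\ge M_n}\Pr\{\beta_1^*\in{\rm SCI}\}\ge1-\alpha. \tag{6}
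$$

By Proposition 1, the probability in (6) has a limit as $M\to\infty$. The infimum may therefore be replaced by $\lim_{M\to\infty}$, which gives MFG's Theorem 2.

A short interval further requires that a clearly invalid subset cannot attract a majority. The following condition is MFG's Assumption 5, written as an implication.

**Assumption 4.** For each $H\in\mathscr H^*$ there are nonrandom vectors $\pi^H$, possibly depending on $n$, such that $\sqrt n(\hat\pi^H-\pi^H)\to N(0,\Omega^H)$ in distribution. Moreover, with $\tau=C_1\log(C_2/\alpha_0)>0$ and for all large $n$,
$$
\left|\left\{k\in\mathcal S^*:|\pi_k^H|\le\frac{\tau}{\sqrt n}\right\}\right|>\frac{s+p_d-1}{2}
\quad\Longrightarrow\quad
\|\pi_H^*\|_\infty\le\frac{\tau}{\sqrt n}. \tag{7}
$$

**Theorem 2 (Length).** *Let Assumptions 1–4 hold. There are absolute constants $K$ and $C$ such that, if $C_1\ge K$ and $C_2\ge e$, then*
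$$
\liminf_{n\to\infty}\ \inf_{M\ge M_n}\Pr\left\{{\rm Len}\le\frac{C(\tau+z)}{\sqrt n}\right\}\ge1-\alpha_0. \tag{8}
$$
*If the law of the data does not depend on $n$, then Assumption 4 for one $\tau>0$ implies it for every $\tau>0$, so the requirement on $C_1,C_2$ is no restriction.*

Again the infimum may be replaced by $\lim_{M\to\infty}$. The bound in (8) equals $C_3\log(C_4/\alpha_0)/\sqrt n$ with $C_3=CC_1$ and $C_4=C_2e^{z/C_1}$, which gives MFG's Theorem 3. If $\alpha_0\le\alpha/2$, as with their recommended $\alpha_0=\alpha/20$, then $z\le C\tau$, so $C_3$ and $C_4$ can also be taken free of $\alpha$ and $\alpha_0$.

*Remark 1 (The constants in Assumption 4).* MFG leave $C_1$ and $C_2$ unspecified, and their proof takes them large enough to dominate the estimation error. Theorem 2 makes this convention explicit. Section C shows that it cannot be dropped when the law changes with $n$.

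*Remark 2 (Identification).* MFG's Theorem 1, a population statement, is not needed above. For completeness we recall their counting argument. Suppose that any $h_0$ valid rows of $\Upsilon^*$ have rank $p_d$ and that $|\mathcal V^*|>(s+h_0-1)/2$. If $\Upsilon_k^*(\beta-\beta^*)=\pi_k^*$ for at least $|\mathcal V^*|$ relevant instruments, then at least $2|\mathcal V^*|-s\ge h_0$ of them are valid. Their rows annihilate $\beta-\beta^*$, so $\beta=\beta^*$.

## 5 Conclusion

With many draws, the SCI is the union of TSLS intervals over the large instrument sets that survive a Bonferroni pretest. This description yields its coverage and length directly, for any number of draws above a constant multiple of $\log n$ and with no reference to the smallest violation. The guarantees are asymptotic, and the crude bound (5) is not intended for choosing $M$ in a given sample.

---

# Supplementary Materials

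## A Omitted Formulas

Let $\hat\Sigma=W^\top W/n$ and $\hat\Sigma_\varepsilon=D^\top(I-P_W)D/n$. By the partitioned inverse formula, MFG's relevance and Cragg–Donald statistics are
$$
T_k=\max_{j\le p_d}\frac{\sqrt n\,|\hat\Upsilon_{kj}|}{\sqrt{(\hat\Sigma_\varepsilon)_{jj}(\hat\Sigma^{-1})_{kk}}},\qquad
{\rm CD}_H=n\,\lambda_{\min}\!\left(\hat\Sigma_\varepsilon^{-1/2}\hat\Upsilon_H^\top[(\hat\Sigma^{-1})_{HH}]^{-1}\hat\Upsilon_H\hat\Sigma_\varepsilon^{-1/2}\right).
$$
The first stage sets
$$
\hat{\mathcal S}=\{k:T_k\ge\sqrt{\log n}\},\qquad
\hat{\mathscr H}=\{H\subset\hat{\mathcal S}:|H|=p_d,\ {\rm CD}_H\ge\log n\}.
$$

## B Proofs

### B.1 Proof of Proposition 1

If $|\xi_k|\le b$ and $|t_k^H+\xi_k|\le\rho$, then $|t_k^H|\le b+\rho$. Hence ${\rm SCI}\subset U(b+\rho)$.

Conversely, let $A$ be $b$-accepted through $H$. A draw is retained and makes (4) equal to $A$ exactly when each $\xi_k$ lies in the following part of $[-b,b]$:

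- for $k\in H$, the whole interval;
- for $k\in A\setminus H$, the points within $\rho$ of $-t_k^H$, which itself lies in $[-b,b]$;
- for $k\in\hat{\mathcal S}\setminus A$, the points not within $\rho$ of $-t_k^H$.

Since $\rho\le b/2$, each part has Lebesgue measure at least $\rho$. The normal density is at least $\phi(b)$ on $[-b,b]$, so one draw succeeds with probability at least $(\rho\phi(b))^{\hat s}$. All $M$ draws fail with probability at most $\exp\{-M(\rho\phi(b))^{\hat s}\}$. Now $M\rho^{\hat s}=C_0^{\hat s}\sqrt{M\log n}$, and there are at most $2^{\hat s}$ sets $A$. This proves (5).

For fixed data, $\rho\to0$ as $M\to\infty$. There are finitely many $t$-statistics, so eventually $U(b+\rho)=U(b)$. The last claim follows from (5) and dominated convergence. ∎

### B.2 Standard Facts on TSLS

The next lemma collects ordinary least squares and TSLS facts for nonrandom sets of instruments. We include the proof to keep the paper self-contained.

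When the law changes with $n$, we argue along subsequences. We may thus assume that $\mathcal S^*,\mathcal V^*,\mathscr H^*$ are constant and that $\Sigma,\Lambda$ and the coefficients converge; none of our constants depends on the subsequence. Put $g=W^\top u/\sqrt n$ and $\theta^{*A}=(\beta^*,\pi^*_{A^c},\varphi^*)$, so that (1) reads
$$
Y=D^A\theta^{*A}+Z_A\pi_A^*+u. \tag{B1}
$$

**Lemma B1.** *Under Assumptions 2 and 3, $g$ has a centered normal limit with bounded covariance, and the following hold for every set $A$ containing a member of $\mathscr H^*$.*

*(a) W.p.a.1, $\hat{\mathcal S}=\mathcal S^*$ and $\hat{\mathscr H}=\mathscr H^*$.*

*(b) W.p.a.1, the standard errors in (2) are at most $C/\sqrt n$, and for all vectors $\theta,a,r$,*
$$
Y=D^A\theta+Z_Aa+r\quad\Longrightarrow\quad\|\hat\theta^A-\theta\|\le C\left(\|a\|+\|W^\top r\|/n\right). \tag{B2}
$$

*(c) If $\pi_A^*=0$, then $(\hat\theta_j^A-\theta_j^{*A})/\widehat{\rm SE}(\hat\theta_j^A)\to N(0,1)$ in distribution for each $j$.*

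*Proof.* By Chebyshev's inequality, the sample second-moment matrix of $(W,u,\varepsilon)$ is ${\rm diag}(\Sigma,\Lambda)+O_p(n^{-1/2})$. So the regression of $D$ on $W$ is $\sqrt n$-consistent. Also, w.p.a.1, $(Y,D,W)$ has full column rank and $\hat\Sigma,\hat\Sigma_\varepsilon$ have eigenvalues in $[1/C,C]$. With $\sigma^2=\Lambda_{11}$, the vector $g$ has mean zero and covariance $\sigma^2\Sigma$. Lyapunov's central limit theorem applies to it, because Hölder's inequality gives
$$
\mathbb E\|W_iu_i\|^{8/3}\le(\sigma^2\,\mathbb E\|W_i\|^4)^{2/3}(\mathbb Eu_i^4)^{1/3}\le C.
$$

(a) W.p.a.1, $T_k$ and $\sqrt{{\rm CD}_H}$ are within constant factors of $\sqrt n\|\hat\Upsilon_k\|_\infty$ and of the least singular value of $\sqrt n\,\hat\Upsilon_H$, respectively. Each is therefore $O_p(1)$ if its population counterpart is zero. Otherwise it is at least $\sqrt n/C$ w.p.a.1, by Assumption 3. The threshold $\sqrt{\log n}$ separates the two cases.

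(b) Write $P_WD^A=W\hat B$, so that $\hat Q_A=\hat B^\top\hat\Sigma\hat B$. With the columns of $W$ ordered as $(Z_A,Z_{A^c},X)$,
$$
\hat B=\begin{pmatrix}\Upsilon_A^*&0&0\\ \Upsilon_{A^c}^*&I&0\\ \Psi^*&0&I\end{pmatrix}+o_p(1).
$$
The displayed matrix is bounded and block triangular, and $\Upsilon_A^*$ has a bounded left inverse by Assumption 3. Hence the whole matrix has a bounded left inverse, and $\hat Q_A$ has eigenvalues in $[1/C,C]$ w.p.a.1. Substituting $Y=D^A\theta+Z_Aa+r$ into (2) gives
$$
\hat\theta^A-\theta=\hat Q_A^{-1}\hat B^\top W^\top(Z_Aa+r)/n, \tag{B3}
$$
which proves (B2). Applying (B2) to (B1) shows that $\|\hat\theta^A\|\le C$ w.p.a.1. Then $\hat\sigma_A\le(\|Y\|+C\|D^A\|)/\sqrt n\le C$ w.p.a.1, which bounds the standard errors.

(c) By (B1) and (B3), $\sqrt n(\hat\theta^A-\theta^{*A})=\hat Q_A^{-1}\hat B^\top g$. This has a centered normal limit whose covariance is the probability limit of $\sigma^2\hat Q_A^{-1}$. Since $\hat u^A=u-D^A(\hat\theta^A-\theta^{*A})$, we have $\hat\sigma_A=\sigma+o_p(1)$. Slutsky's theorem finishes the proof. ∎

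### B.3 Proof of Theorem 1

By Assumption 1, $\mathcal V^*$ contains some $H\in\mathscr H^*$. Let $M\ge M_n$, and suppose the first stage is correct, which holds w.p.a.1 by Lemma B1(a). Consider three events:

1. $|t_k^H|>b$ for some $k\in\mathcal V^*\setminus H$;
2. $\beta_1^*\notin{\rm CI}(\mathcal V^*)$;
3. $U(b)\not\subset{\rm SCI}$.

If none occurs, then $\mathcal V^*$ is $b$-accepted, and $\beta_1^*\in{\rm CI}(\mathcal V^*)\subset U(b)\subset{\rm SCI}$.

By Lemma B1(c) for $H$, the first event has probability at most $s\cdot\alpha_0/s+o(1)$. By Lemma B1(c) for $\mathcal V^*$, the second has probability $\alpha-\alpha_0+o(1)$. Neither depends on $M$. By (5), the third has probability $o(1)$ uniformly in $M\ge M_n$. The total is at most $\alpha+o(1)$. ∎

### B.4 Proof of Theorem 2

Put $\kappa=\sqrt{\log(e/\alpha_0)}\ge1$. The Gaussian tail bound gives $b^*\le C\kappa$. The finitely many coordinates of $g$ and of $\sqrt n(\hat\pi^H-\pi^H)$ have centered normal limits. By the same tail bound and a union bound, with probability at least $1-\alpha_0-o(1)$,
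$$
\|g\|\le C\kappa\qquad\text{and}\qquad\max_{H\in\mathscr H^*}\sqrt n\,\|\hat\pi^H-\pi^H\|_\infty\le C\kappa. \tag{B4}
$$
Work on the event where (B4) and the conclusions of Lemma B1(a) and (b) all hold. This event does not involve the draws, and on it ${\rm SCI}\subset U(2b)$ for every $M\ge M_n$.

Let $A$ be $2b$-accepted through $H$. Since $\hat\pi^H$ vanishes on $H$ and the standard errors are at most $C/\sqrt n$, we have $\sqrt n\|\hat\pi_A^H\|\le C\kappa$. With (B4), this gives $\sqrt n\|\pi_A^H\|_\infty\le K\kappa$ for an absolute constant $K$. If $C_1\ge K$ and $C_2\ge e$, then $K\kappa\le\tau$. Because $|A|>(s+p_d-1)/2$, condition (7) yields $\sqrt n\|\pi_H^*\|_\infty\le\tau$.

Now use (B2) twice. For the set $A$, apply it to (3), with $\theta=(\hat\beta^H,\hat\pi^H_{A^c},\hat\varphi^H)$, $a=\hat\pi_A^H$ and $r=\hat u^H$. For the set $H$, apply it to (B1). The results are
$$
\sqrt n\,\|\hat\beta^A-\hat\beta^H\|\le C\sqrt n\,\|\hat\pi_A^H\|\le C\tau,
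$$
$$
\sqrt n\,\|\hat\beta^H-\beta^*\|\le C\left(\sqrt n\,\|\pi_H^*\|+\|g\|\right)\le C\tau.
$$
So ${\rm CI}(A)$ is centered within $C\tau/\sqrt n$ of $\beta_1^*$, and its half-width is at most $Cz/\sqrt n$. This holds for every interval in $U(2b)$, which proves (8).

Finally, suppose the law is fixed. Then $\hat\pi^H$ is a smooth function of sample second moments. By the delta method, $\sqrt n(\hat\pi^H-\bar\pi^H)$ has a centered normal limit for some fixed vector $\bar\pi^H$. The limit in Assumption 4 is also centered, so $\pi^H=\bar\pi^H+o(n^{-1/2})$. For any $\tau>0$ and large $n$, condition (7) therefore says that $\pi_H^*=0$ whenever $\bar\pi_k^H=0$ for more than $(s+p_d-1)/2$ relevant instruments. This statement does not involve $\tau$. ∎

## C The Example for Remark 1

This section is not used in the proofs. Take $p_d=2$, $p_z=6$, $\alpha_0<1/2$, and standard normal $(W_i,v_i)$. Let the first two rows of $\Upsilon^*$ be $(0,1)$ and the other four be $(1,0)$. Set
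$$
\pi^*=(0,\,0,\,0,\,0,\,1,\,1+2\tau/\sqrt n)^\top .
$$
Assumptions 1–3 hold, with majority threshold $7/2$. Assumption 4 holds with $\pi^H=\pi^*-\Upsilon^*(\Upsilon_H^*)^{-1}\pi_H^*$: if $H\in\mathscr H^*$ contains instrument 5 or 6, only three entries of $\pi^H$ are within $\tau/\sqrt n$ of zero for large $n$.

The same data also satisfy (1) with effect $\beta^*+(1,0)^\top$, violations $(0,0,-1,-1,0,2\tau/\sqrt n)^\top$ and error $u-\varepsilon_{\cdot1}$. Applying (B3) in the two representations shows that
$$
t_2^{\{1,3\}},\quad t_4^{\{1,3\}},\quad t_2^{\{1,5\}},\quad t_6^{\{1,5\}}
$$
are asymptotically normal with variance one and means $0,0,0,\tau$. If $\tau\le0.1\,z_{1-\alpha_0/12}$, each exceeds $b^*$ in absolute value with limiting probability at most $\alpha_0/6$.

Hence $\{1,2,3,4\}$ and $\{1,2,5,6\}$ are both $b$-accepted with limiting probability at least $1-2\alpha_0/3>\alpha_0$. Their TSLS estimates of $\beta_1^*$ differ by $1+o_p(1)$. By Proposition 1, the length bound fails for such small $\tau$.
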